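# Minimax Rate of Convergence to the Byzantine Error Floor under Heterogeneity and Heavy Tails

Claude

*Autonomous unpublished manuscript*

***Abstract*—When $f\ge1$ of $n$ clients are Byzantine and the honest data have heterogeneity $H>0$, federated learning (FL) has a positive error floor. Under gradient noise with a finite moment of order $h\in(1,2]$, Tao et al. proved that a multiple of this floor is approached at rate $T^{-(h-1)/(3h-2)}$ in $T$ rounds. We show that the optimal rate is faster. For every $f<n/2$ and all large $T$, the minimax average gradient norm exceeds the floor $H\sqrt{f/(n-2f)}$ by $\Theta(T^{-(h-1)/h})$. Our high-probability upper and lower bounds on this excess agree in all parameters up to universal constants. For $h<2$, the excess is asymptotically the error of estimating one mean from $(n-2f)T$ clean samples, regardless of smoothness and initial suboptimality. The key observation is that an adversary can force the largest aggregation error only by revealing $n-2f$ honest clients.**

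***Index Terms*—Federated learning, Byzantine resilience, heavy tails, minimax rates**

## I. Introduction

In federated learning, a server trains a model from gradients computed by clients that it does not control. A fraction $\delta=f/n$ of them may be Byzantine and send arbitrary messages. Since honest clients hold different data, an unusual message need not be a false one. This ambiguity leaves an error of order $\sqrt\delta H$ that further training cannot remove [2], [3].

Heavy-tailed gradient noise makes that floor harder to reach. Tao et al. [1] combined clipping, normalized momentum and an aggregation rule with robustness coefficient $\kappa$. Assuming bounded raw and central $h$-th moments, they proved that, with high probability, the average gradient norm is

$$
\widetilde O\left(\Big[(1+\sqrt\kappa)^{\frac1{h-1}}\Big(\frac1n+\sqrt\kappa\Big)\frac1T\Big]^{\frac{h-1}{3h-2}}+\sqrt\kappa H\right).\tag{1}
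$$

The first term is optimal when $\delta=0$, where there is no floor. This says little about the best rate when Byzantine clients and heterogeneity are both present.

### A. Our Contributions

We ask: *How fast can the error approach its floor under heavy-tailed noise?* Let $L$ be the smoothness constant, $\Delta$ the initial suboptimality, $\sigma$ the noise level and $\omega$ the failure probability. Put $q=h/(h-1)$ and

$$
\rho=H\sqrt{\frac f{n-2f}},\qquad
\alpha_T=\sigma\Big(\frac{\log(1/\omega)}{(n-2f)T}\Big)^{\frac{h-1}h},\qquad
\gamma_T=\Big(\frac{L\Delta\sigma^q}{nT}\Big)^{\frac{h-1}{3h-2}}.
$$

**1. A Faster Rate:** After an explicit burn-in, our algorithm has error $\rho+O(\alpha_T+\gamma_T^2/\rho)$ (Theorem 2). For $h=3/2$, the vanishing term improves from $T^{-1/5}$ to $T^{-1/3}$. Only a central moment is assumed, so gradients may be unbounded.

**2. Matching Lower Bounds:** Both terms are necessary for every algorithm (Theorem 1). Hence the minimax error for large $T$ is

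$$
\rho+\Theta\big(\alpha_T+\gamma_T^2/\rho\big),
$$

with no logarithmic gap (Corollary 1).

**3. A Guarantee without Burn-In:** In the setting of (1), with any robust rule and the average taken over all iterates, we also obtain the exponent $(h-1)/h$. The same theorem improves the factor $\frac1n+\sqrt\kappa$ to $\kappa$ for $\kappa=O(1)$, even when $H=0$ (Theorem 3).

### B. Technical Challenges

Two effects slow down existing analyses. Robust aggregation amplifies the noise of individual clients, and clipping creates a bias that adds directly to the floor.

We handle the first through a dichotomy. Either the aggregation error stays strictly below the floor, or the messages leave only two possibilities for the Byzantine set. In the latter case we compute two models, one favoring each possibility. A suitable mixture of the two cancels the optimization error to first order, so only its square remains. Precise gradient estimates are then needed at just two points.

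### C. Notations

We write $\|\cdot\|$ for the Euclidean norm, $\wedge$ and $\vee$ for minimum and maximum, and $\mathrm{clip}_\lambda$ for projection onto the centered ball of radius $\lambda$. For $S\subseteq[n]$, let $\bar v_S=\frac1{|S|}\sum_{i\in S}v_i$ and $V_S(v)=\frac1{|S|}\sum_{i\in S}\|v_i-\bar v_S\|^2$. Put $m=n-f$, $\theta=f/m$ and $\kappa_*=f/(n-2f)=\theta/(1-\theta)$. The constants $c,C,C_1,C_2$ are universal, and in particular independent of $h$.

## II. Related Work

**Byzantine Resilience under Heterogeneity:** Bucketing [2] and nearest neighbor mixing [3] attain a floor of optimal order under finite variance, and [4] proves the lower bound $\rho/2$. Ruan et al. [5] allow more general heterogeneity. Squared-gradient bounds such as those of [2], [3], [5] already have a $T^{-1/2}$ term when $h=2$, above a larger floor. Shi et al. [6] give complexity bounds for methods that see the clients only through a robust aggregator. Gaucher et al. [7] view aggregation as an inexact gradient oracle and show that a Huber estimator has coefficient $2f/(n-3f)$. Islamov et al. [8] give high-probability guarantees with privacy. Testing clients on their accumulated reports appears in [9].

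**Heavy-Tailed Noise:** The exponent $(h-1)/(3h-2)$ is due to [10], with high-probability and federated versions in [11] and [12]. The closest work to ours is [1]. We use several established tools: median-of-means estimation [13], its adaptation to all confidence levels and the rare-atom lower bound [14], validation of sampled iterates [15], descent with biased gradients [16], clipping estimates under central moments [17], and the Student-$t$ score function [18]. The indistinguishable honest sets in our lower bounds follow [2], [4].

## III. Preliminaries

### A. Setup and Fault Model

The clients split into fixed unknown sets $\mathcal H$ and $\mathcal B$, with $1\le|\mathcal B|=f<n/2$. For $U\subseteq\mathcal H$, let $\mathcal L_U=\frac1{|U|}\sum_{i\in U}\mathcal L_i$. The objective is $F=\mathcal L_{\mathcal H}$.

In each of $T$ rounds, every honest client evaluates one stochastic gradient $g_i(x;z)$ on a fresh independent sample $z$. Byzantine clients see everything except future samples and future coins of the server.

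**Assumption 1 (Smoothness).** $F$ is $L$-smooth and $F(x_0)-\inf F\le\Delta$.

**Assumption 2 (Bounded Heterogeneity).** For all $x$, $\frac1m\sum_{i\in\mathcal H}\|\nabla\mathcal L_i(x)-\nabla F(x)\|^2\le H^2$.

**Assumption 3 (Central Moment).** For some $\sigma>0$, all $x$ and all $i\in\mathcal H$, we have $\mathbb Eg_i(x;z)=\nabla\mathcal L_i(x)$ and $\mathbb E\|g_i(x;z)-\nabla\mathcal L_i(x)\|^h\le\sigma^h$.

For $x'=x-g/L$, smoothness gives the standard inequality

$$
\|\nabla F(x)\|^2\le2L\big(F(x)-F(x')\big)+\|g-\nabla F(x)\|^2.\tag{2}
$$

In particular $\|\nabla F(x_0)\|^2\le2L\Delta$, so $x_0$ already meets the floor if $\rho^2\ge2L\Delta$.

### B. Byzantine Resilience

Following [1, Definition 1], an algorithm produces a list of at most $T$ models, with repetitions allowed. Its error $\mathrm{Err}$ is the average of $\|\nabla F\|$ over the list.

**Definition 1 (Minimax Error).** Fix $\omega\in(0,1/4]$. Let $\mathcal E_T$ be the infimum of all $\epsilon$ for which some algorithm, given the parameters above, has $\mathrm{Err}\le\epsilon$ with probability at least $1-\omega$ for every dimension, instance and attack.

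### C. Gradient Estimation under Heavy Tails

**Lemma 1 (Group Estimator).** There is an estimator $\mathtt{Est}(U,x,b)$, computed from $b$ rounds of reports of $U$ at $x$, with the following property. If $U\subseteq\mathcal H$, there is a random $J\in\{1,\dots,b,\infty\}$ such that, conditionally on the past,

$$
\|\mathtt{Est}(U,x,b)-\nabla\mathcal L_U(x)\|\le C_1\sigma\Big(\frac J{|U|b}\Big)^{1/q},\qquad
\mathbb P(J>j)\le e^{-2j}\quad(1\le j\le b).
$$

*Proof.* Independent centered real variables satisfy $\mathbb E|\sum X_k|^h\le2\sum\mathbb E|X_k|^h$ [19]. Averaging over Gaussian projections extends this to vectors.

For each level $j\le b$, form $j$ blocks of $\lfloor b/j\rfloor\ge b/(2j)$ rounds, and average all reports of $U$ in each block. Let $\mu=\nabla\mathcal L_U(x)$ and $r_j=800\sigma(j/(|U|b))^{1/q}$. A block mean has expected distance at most $r_j/400$ from $\mu$. Call level $j$ good if more than half of its block means lie within $r_j$ of $\mu$. This fails with probability at most $2^j400^{-j/2}=10^{-j}$.

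Let $\hat\mu_j$ be a block mean within $2r_j$ of more than half of the block means, or zero if there is none. At a good level, $\|\hat\mu_j-\mu\|\le3r_j$. Return $\hat\mu_j$ for the least $j$ such that $\|\hat\mu_j-\hat\mu_i\|\le6r_i$ for all $i\ge j$.

Let $J$ be the least level from which all levels are good. The returned level is at most $J$, so the error is at most $9r_J$, and we take $C_1=7200$. Finally, $\mathbb P(J>j)\le\sum_{i\ge j}10^{-i}\le e^{-2j}$. □

## IV. Limits of Any Algorithm under Heterogeneity and Heavy-Tailed Noise

We need the following hard instance for non-convex optimization.

**Proposition 1 ([20, Section 4]).** There is a universal $K_0$ with the following property. For every integer $M\ge1$ and $p\in(0,1]$, there is a random function $\Phi$, in sufficiently high dimension, that is $K_0$-smooth and has $\Phi(0)-\inf\Phi\le K_0M$. It has an unbiased gradient oracle with a Bernoulli$(p)$ seed and variance at most $K_0^2(1-p)/p$. For any randomized algorithm, with probability at least $3/4$, $\|\nabla\Phi\|\ge1/2$ at each of the first $(M-3)/(2p)$ queries.

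**Theorem 1 (Lower Bound).** Suppose $0<\rho^2\le L\Delta$, $T\ge\log(1/\omega)$ and $\alpha_T\vee\gamma_T\le\rho$. Then

$$
\mathcal E_T\ge\Big(\rho+\frac{\alpha_T}4\Big)\vee\sqrt{\rho^2+c\gamma_T^2}.
$$

*Proof of Theorem 1.* Split the clients into $A_+,A_-,A_0$, of sizes $f,f,n-2f$. In world $s\in\{+,-\}$ the honest set is $A_0\cup A_s$, with objective $F_s$. The Byzantine group $A_{-s}$ behaves as it would if it were honest in world $-s$. The initial point is the origin.

*Estimation term.* Put $\alpha=\alpha_T/4$ and $p=\log(1/\omega)/(4(n-2f)T)\le1/4$. Use the scalar loss $\frac L2x^2+zx$. Clients in $A_\pm$ have the constant sample $z=\pm(\alpha+\rho/\theta)$. In world $s$, clients in $A_0$ have $z=s\alpha/p$ with probability $p$, and $z=0$ otherwise.

The noise has $L^h$ norm at most $2\alpha p^{-1/q}\le\sigma$. The honest gradients have variance $\theta(1-\theta)(\rho/\theta)^2=H^2$. Also $F_s'(x)=Lx+s(\rho+\alpha)$, so the initial gap is $(\rho+\alpha)^2/(2L)\le\Delta$. Thus all assumptions hold.

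All samples of $A_0$ vanish with probability $(1-p)^{(n-2f)T}>\sqrt\omega\ge2\omega$. Given this event, the output has the same law in both worlds. Since $|F_+'|+|F_-'|\ge2(\rho+\alpha)$ everywhere, one world has $\mathrm{Err}\ge\rho+\alpha$ with probability greater than $\omega$.

*Optimization term.* Put $\gamma=\gamma_T/(8K_0)$, $M=\lfloor8L\Delta/\gamma_T^2\rfloor$ and $p=1\wedge(4K_0\gamma/\sigma)^q$. Rescale the function of Proposition 1 to $\widetilde\Phi(y)=(La^2/K_0)\Phi(y/a)$, where $a=2K_0\gamma/L$. This multiplies gradients by $2\gamma$, and $\widetilde\Phi$ is $L$-smooth with gap at most $\Delta/2$.

The noise is zero if $p=1$. Otherwise, since the seed $z$ is two-valued, the noise equals $z/p-1$ times a vector of norm at most $2K_0\gamma$. Its $L^h$ norm is therefore at most $4K_0\gamma p^{-1/q}=\sigma$.

Give $A_0$ the objective $\frac L2x^2+\widetilde\Phi(y)$, and give $A_\pm$ the same objective plus $\pm\rho x/\theta$. All assumptions hold, and the two worlds generate identical executions. An execution followed by queries at its output list uses at most $2nT$ queries. Since $nTp\le L\Delta/\gamma_T^2$ and $\gamma_T^2\le L\Delta$, we have $2nT\le(M-3)/(2p)$.

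Hence, with probability at least $3/4$, every output has $\|\nabla\widetilde\Phi\|\ge\gamma$. At such a point,

$$
\|\nabla F_+\|+\|\nabla F_-\|\ge\|(\rho+Lx,\gamma)\|+\|(\rho-Lx,\gamma)\|\ge2\sqrt{\rho^2+\gamma^2}.
$$

So some $s$ and some realization of $\Phi$ give $\mathrm{Err}\ge\sqrt{\rho^2+\gamma^2}$ with probability at least $3/8>\omega$. □

**Remark 1 (Bounded Raw Moments).** In the first construction, $\frac L2x^2$ may be replaced by a function with derivative $\mathrm{clip}_{\rho+\alpha}(Lx)$. The proof is unchanged, and the stochastic gradients then have $L^h$ norm at most $4\rho/\theta+\sigma$. Thus the exponent $(h-1)/h$ cannot be improved under the stronger assumptions of [1] either.

## V. Robust Descent with Exposure and Two-Model Mixing

### A. Algorithm Design

**Aggregation.** Given messages $v_1,\dots,v_n$ and $\bar H>0$, put $a=\bar H/\sqrt{\theta(1-\theta)}$, so that $\sqrt{\kappa_*}\bar H=\theta a$. For a center $g$, define

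$$
y_i=\frac{v_i-g}a,\qquad p_i=\mathrm{clip}_1(y_i),\qquad\psi_i=\frac{p_i}{1+\|p_i\|^2}.
$$

The aggregate is any minimizer of

$$
Q(g)=\sum_{i=1}^n\int_0^{\|y_i\|}\frac{t\wedge1}{1+(t\wedge1)^2}\,dt.
$$

The integrand is nondecreasing, so $Q$ is convex and coercive, with $\nabla Q=-\frac1a\sum_i\psi_i$. We count samples and treat this convex problem as solved exactly.

**Exposure.** Call the messages *exposed* if, at the aggregate,

$$
\sum_{i=1}^n\|p_i-z_iw\|^2\le\frac f{10n^2}\tag{3}
$$

for some unit vector $w$ and some $z\in\{-1,0,1\}^n$ with exactly $f$ entries of each sign. This is easy to test. Under (3), the norms and inner products of the $p_i$ determine $z$ up to sign, and the best $w$ is proportional to $\sum_iz_ip_i$. Let $A_+,A_-,A_0$ be the level sets of $z$, and put $S_\pm=A_0\cup A_\pm$.

**Parameters.** Let $\Lambda=\lceil\log(100nT/\omega)\rceil$ and $\nu=1/(100n^2)$, and set

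$$
\begin{aligned}
&r=\frac{\nu\rho}{2+2\sqrt{\kappa_*}},&&b_0=\Lambda\Big\lceil\Big(\frac{C_1\sigma}r\Big)^q\Big\rceil,&&N_0=\Big\lceil\frac{4L\Delta}{\nu\rho^2}\Big\rceil,\\
&b=\Lambda+\Big\lceil\frac{T\gamma_T^2}{L\Delta}\Big\rceil,&&N=\Big\lfloor\frac T{20b}\Big\rfloor,&&\gamma^2=\frac{2L\Delta}N\vee\frac{3C_1^2\sigma^2}{(mb)^{2/q}},\\
&B=\lfloor T/4\rfloor,&&j_0=\lceil\log(8/\omega)\rceil,&&\alpha=C_1\sigma\Big(\frac{j_0}{(n-2f)B}\Big)^{1/q}.
\end{aligned}
$$

Estimates requested together at one point share the same rounds.

---

**Algorithm 1: Expose, Tilt and Mix**

1. **Expose.** Starting at $x_0$, repeat $N_0$ times: aggregate $v_i=\mathtt{Est}(\{i\},x,b_0)$ into $g$, using $\bar H=H+r$. If the messages are exposed, go to Stage 2. Otherwise set $x\leftarrow x-g/L$. If exposure never occurs, output the $N_0$ query points.

2. **Tilt.** The hypotheses are $\mathcal H=S_t$ for $t\in\{+,-\}$. For each $s\in\{+,-\}$:

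   (a) Starting at $x_0$, take $N$ steps $x_{k+1}=x_k-u_k/(2L)$, where
   $$G_{t,k}=\mathtt{Est}(S_t,x_k,b),\qquad u_k=\tfrac34G_{s,k}+\tfrac14G_{-s,k}.$$
   Reject $t$ if $\sum_k\big(\langle G_{t,k},u_k\rangle-\frac12\|u_k\|^2\big)>2N\gamma^2$.

   (b) Draw $3\Lambda$ independent uniform indices $k\in\{0,\dots,N-1\}$. For each draw, compute $G'_t=\mathtt{Est}(S_t,x_k,\Lambda b)$. Reject $t$ if $\|G'_t-G_{t,k}\|>11\gamma$ for at least a quarter of the draws. Select a draw with $\|u_k\|\le20\gamma$ and both discrepancies at most $11\gamma$, and put $x^s=x_k$. If there is none, output $x_0$.

   (c) Compute $\widehat G^s_t=\mathtt{Est}(S_t,x^s,B)$ and $\widehat G^s_0=\mathtt{Est}(A_0,x^s,B)$. With $G'_t$ from the selected draw, reject $t$ if
   $$\|\widehat G^s_t-G'_t\|>\gamma+\alpha\quad\text{or}\quad\|\widehat G^s_t-\widehat G^s_0\|>\rho+2\alpha.$$

   As soon as some $t$ is rejected, take $N$ steps $x\leftarrow x-\mathtt{Est}(S_{-t},x,b)/L$ from $x_0$, output these query points and stop.

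3. **Mix.** Put $R=\sqrt{(\rho+2\alpha)^2+\frac43(32\gamma+\alpha)^2}$ and $d_s=R-\|\widehat G^s_s\|$. Output $T$ models, of which $\lfloor Td_-/(d_++d_-)\rfloor$ equal $x^+$ and the rest equal $x^-$. Here $0/0=0$.

---

### B. Theoretical Results and Analysis

The first lemma shows that a nearly maximal aggregation error forces exposure.

**Lemma 2 (Exposure Dichotomy).** Let $|S|=m$ and $V_S(v)\le\bar H^2$, and let $g$ be the aggregate.

1. If the messages are not exposed, then $\|g-\bar v_S\|\le(1-\nu)\sqrt{\kappa_*}\bar H$.
2. If they are exposed, then $S\in\{S_+,S_-\}$.

*Proof of Lemma 2.* For the first claim, consider any center $g\ne\bar v_S$. Write $\bar v_S-g=a\tau w$ with $\tau>0$ and $\|w\|=1$. Define

$$
\chi_i=\begin{cases}\frac12\|y_i\|^2-\langle y_i-\psi_i,w\rangle,&i\in S,\\[2pt] \frac12+\langle\psi_i,w\rangle,&i\notin S.\end{cases}
$$

There are three cases.

- If $i\notin S$, then $\chi_i=\dfrac{\|p_i+w\|^2}{2(1+\|p_i\|^2)}\ge\frac14\|p_i+w\|^2$.
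- If $i\in S$ and $\|y_i\|\ge1$, then $\chi_i=\frac12(\|y_i\|-1)^2+(\|y_i\|-\frac12)(1-\langle p_i,w\rangle)\ge\frac14\|p_i-w\|^2$.
- If $i\in S$ and $\|y_i\|<1$, then $\chi_i=\dfrac{\|p_i\|^2\|p_i-w\|^2}{2(1+\|p_i\|^2)}$. This is at least $\frac1{10}\|p_i-w\|^2$ when $\|p_i\|\ge\frac12$, and at least $\frac1{10}\|p_i\|^2$ otherwise.

Accordingly, put $z_i=-1$ outside $S$ and $z_i=\mathbf 1\{\|p_i\|\ge\frac12\}$ on $S$. We have $\sum_{i\in S}\langle y_i,w\rangle=m\tau$ and $\sum_{i\in S}\|y_i\|^2\le m(\theta(1-\theta)+\tau^2)$. Summing gives

$$
\frac1{10}\sum_i\|p_i-z_iw\|^2\le\sum_i\chi_i\le\frac m2(\theta-\tau)(2-\theta-\tau)+\Big\langle\sum_i\psi_i,w\Big\rangle.\tag{4}
$$

The last inner product is the derivative of $\tau\mapsto Q(\bar v_S-a\tau w)$. By (4) it is positive for $\theta<\tau<2-\theta$, and by convexity it is positive for all $\tau>\theta$. Hence the aggregate has $\tau\le\theta$.

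Suppose that it has $\tau>(1-\nu)\theta$. Since $\sum_i\psi_i=0$, the right side of (4) is at most $\nu f$, which gives (3). The map $p\mapsto p/(1+\|p\|^2)$ is 1-Lipschitz and sends $z_iw$ to $z_iw/2$. Therefore

$$
\frac12\Big|\sum_iz_i\Big|\le\sum_i\|p_i-z_iw\|\le\sqrt{\frac f{10n}}<\frac12.
$$

So $\sum_iz_i=0$. Thus $z$ has $f$ entries of each sign, and the messages are exposed. This proves the first claim.

For the second claim, let $(z,w)$ witness exposure. The number $\langle p_i,w\rangle$ is a 1-Lipschitz function of $y_i$, so its variance over $S$ is at most $\theta(1-\theta)$. By (3),

$$
V_S(z)\le\Big(\sqrt{\theta(1-\theta)}+\frac{\sqrt{\theta/10}}n\Big)^2<\theta(1-\theta)+\frac\theta n.
$$

Let $j=|S\cap A_+|$ and $k=|S\cap A_-|$, so that $j+k\ge f$. If both are positive, then $|j-k|\le f-1$ and

$$
V_S(z)=\frac{j+k}m-\frac{(j-k)^2}{m^2}\ge\theta(1-\theta)+\frac{2f-1}{m^2}\ge\theta(1-\theta)+\frac\theta m.
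$$

This is a contradiction. Hence the complement of $S$ is $A_+$ or $A_-$. □

The next lemma explains why the optimization error enters quadratically.

**Lemma 3 (Tilted Pair).** Suppose $\|P-P'\|\le2\bar\rho$ and $\|\frac34P+\frac14P'\|\le\zeta$. Let $R^2=\bar\rho^2+\frac43\zeta^2$. Then $\|P\|\le R$ and $\|P\|+\|P'\|\le2R$.

*Proof of Lemma 3.* Put $u=\frac34P+\frac14P'$. Since $P=u+\frac14(P-P')$, Cauchy–Schwarz gives $\|P\|\le\zeta+\bar\rho/2\le R$. Moreover,

$$
\tfrac34\|P\|^2+\tfrac14\|P'\|^2=\|u\|^2+\tfrac3{16}\|P-P'\|^2\le\tfrac34R^2.
$$

By Cauchy–Schwarz again, $(\|P\|+\|P'\|)^2\le(\frac43+4)\cdot\frac34R^2=4R^2$. □

**Theorem 2 (Convergence Guarantee for Algorithm 1).** Suppose Assumptions 1–3 hold, $0<\rho^2\le2L\Delta$, and

$$
T\ge C_2\Lambda^3n^2\frac{L\Delta}{\rho^2}\left[1+\Big(\frac{C_2\Lambda n^{5/2}\sigma}\rho\Big)^q\right]\tag{5}
$$

for a sufficiently large $C_2$. Then Algorithm 1 uses at most $T$ rounds and, with probability at least $1-\omega$,

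$$
\mathrm{Err}\le\sqrt{\rho^2+C\gamma_T^2+\frac{C\Lambda L\Delta}T}+C\alpha_T.
$$

*Proof of Theorem 2.*

*Budget.* Since $1/r\le400n^{5/2}/\rho$, condition (5) gives $N_0b_0\le T/4$. It also gives $\gamma_T^2\le\rho^2/(C_2\Lambda^2)$. Hence $b\le3T/(C_2\Lambda^2)$ and $N\ge T/(40b)\ge3\Lambda^2$. The number of rounds is at most

$$
N_0b_0+3Nb+6\Lambda^2b+2B\le T.
$$

Using also $b\ge T\gamma_T^2/(L\Delta)=(\sigma/\gamma_T)^q/n$, we obtain

$$
\gamma^2\le C\big(\gamma_T^2+\Lambda L\Delta/T\big),\qquad\alpha\le C\alpha_T.\tag{6}
$$

*Good event.* We require the following four properties. All estimates mentioned are those of honest groups.

- Every estimate in Stage 1 has error at most $r$, and every estimate in Stage 2(b) has error at most $\gamma$. By Lemma 1, each requirement fails with probability at most $e^{-\Lambda}$.
- In each run of $N$ steps, the squared errors sum to at most $N\gamma^2$. Indeed, the $k$-th squared error is at most $\gamma^2J_k/3$, because $q\ge2$. Lemma 1 gives $\mathbb E[e^{J_k}\mathbf 1\{J_k<\infty\}\mid\text{past}]\le e^2$. By Markov's inequality, $\sum_kJ_k\le3N$ except with probability $e^{-N}+Ne^{-2b}\le(N+1)e^{-\Lambda}$.
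- In Stage 2(b), consider the set of indices where the estimate of $\nabla F$ errs by more than $10\gamma$, and the set where $\|u_k\|>20\gamma$. Each of these sets that has size at most $N/100$ receives fewer than a quarter of the draws. Both sets are fixed before the draws, so each requirement fails with probability at most $2^{3\Lambda}100^{-3\Lambda/4}\le e^{-\Lambda}$.
- The estimates in Stage 2(c) have error at most $\alpha$. There are at most four, so this fails with probability at most $4e^{-2j_0}$.

The total failure probability is at most $4nTe^{-\Lambda}+4e^{-2j_0}<\omega$. We work on the good event from now on.

*Stage 1.* Here $V_{\mathcal H}(v)\le(H+r)^2$. If exposure never occurs, Lemma 2 gives, at every step,

$$
\|g-\nabla F\|\le(1-\nu)\sqrt{\kappa_*}(H+r)+r\le(1-\nu/2)\rho.
$$

Summing (2) yields $\mathrm{Err}^2\le2L\Delta/N_0+(1-\nu/2)\rho^2\le\rho^2$, and we are done. Otherwise Lemma 2 gives $\mathcal H=S_{t^*}$ for some $t^*$.

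*The true hypothesis survives.* In Stage 2(a), smoothness and Young's inequality give

$$
\langle G_{t^*,k},u_k\rangle-\tfrac12\|u_k\|^2\le2L\big(F(x_k)-F(x_{k+1})\big)+\|G_{t^*,k}-\nabla F(x_k)\|^2.
$$

The sum over $k$ is at most $2L\Delta+N\gamma^2\le2N\gamma^2$, so $t^*$ passes (a). At most $N/100$ of these estimates err by more than $10\gamma$, so $t^*$ passes (b). Finally, $A_0\subset\mathcal H$, and Cauchy–Schwarz with Assumption 2 gives

$$
\|\nabla\mathcal L_{A_0}-\nabla F\|\le\Big(\frac1{n-2f}-\frac1m\Big)^{1/2}\sqrt m\,H=\rho.
$$

So $t^*$ passes (c). Consequently, after any rejection the final run uses exactly $\mathcal H$. Then (2) gives $\mathrm{Err}^2\le2\gamma^2$, which suffices by (6).

*Both hypotheses survive.* Fix $s$. Combining the two tests in (a) with weights $\frac34$ and $\frac14$ gives $\sum_k\|u_k\|^2\le4N\gamma^2$. Thus at most $N/100$ indices have $\|u_k\|>20\gamma$. Each of the three selection conditions in (b) excludes fewer than a quarter of the draws, so $x^s$ exists. The selection conditions and the tests in (c) imply

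$$
\big\|\tfrac34\widehat G^s_s+\tfrac14\widehat G^s_{-s}\big\|\le32\gamma+\alpha,\qquad
\big\|\widehat G^s_s-\widehat G^s_{-s}\big\|\le2(\rho+2\alpha).
$$

By Lemma 3, we have $0\le d_s\le R$ and $\|\widehat G^s_{-s}\|\le R+d_s$. It follows that

$$
\|\nabla F(x^{t^*})\|\le R-d_{t^*}+\alpha,\qquad
\|\nabla F(x^{-t^*})\|\le R+d_{-t^*}+\alpha.
$$

Before rounding, these two models have weights proportional to $d_{-t^*}$ and $d_{t^*}$, respectively. The terms involving $d_\pm$ therefore cancel, whichever hypothesis is true. Rounding costs at most $2R/T$, so

$$
\mathrm{Err}\le(1+2/T)R+\alpha.
$$

Now $R\le\sqrt{\rho^2+C\gamma^2}+C\alpha$ and $(1+2/T)^2\rho^2\le\rho^2+16L\Delta/T$. The theorem follows from (6). □

**Corollary 1 (Minimax Rate).** Suppose $0<\rho^2\le L\Delta$. Whenever (5) holds and $\Lambda L\Delta/T\le\rho\alpha_T$, and hence for all large $T$,

$$
c\Big(\alpha_T+\frac{\gamma_T^2}\rho\Big)\le\mathcal E_T-\rho\le C\Big(\alpha_T+\frac{\gamma_T^2}\rho\Big).
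$$

*Proof.* Condition (5) implies the remaining hypotheses of Theorem 1. Combine Theorems 1 and 2, noting that $\sqrt{\rho^2+y}-\rho$ is at most $y/(2\rho)$ for $y\ge0$ and at least $y/(3\rho)$ for $0\le y\le\rho^2$. □

**Remark 2 (Infinite Variance).** For $h<2$ we have $\gamma_T^2=o(\alpha_T)$. Thus, for large $T$,

$$
\mathcal E_T=H\sqrt{\frac f{n-2f}}+\Theta\left(\sigma\Big(\frac{\log(1/\omega)}{(n-2f)T}\Big)^{\frac{h-1}h}\right).
$$

The excess does not depend on $L$ or $\Delta$, and the effective number of clients is $n-2f$. For $h=2$, both terms of Corollary 1 have order $T^{-1/2}$.

**Remark 3 (Earlier Lower Bounds).** The fault-free rate $\gamma_T$ of [10], [12] is not contradicted. It still appears, but it combines with the floor in quadrature. The lower bound of [6] does not apply, because Algorithm 1 uses client identities.

## VI. Further Discussions and Extensions

### A. Arbitrary Aggregation Rules and All Iterates

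Algorithm 1 selects its outputs, needs to know $H$, and has a burn-in. We now return to the setting of (1), which has none of these features.

A rule $\mathtt{Agg}$ is $(\delta,\kappa)$-robust if $\|\mathtt{Agg}(v)-\bar v_S\|^2\le\kappa V_S(v)$ whenever $|S|=m$. Necessarily $\kappa\ge\kappa_*$ [3, Proposition 6]. Put $K=1+\kappa$ and $\vartheta=\kappa/K\ge1/m$.

Fix $\epsilon>0$, let $D=\sqrt\kappa H+\epsilon$, and choose any $D_0\in[\epsilon,D]$. The choice $D_0=\epsilon$ requires no knowledge of $H$. We may assume $D_0^2\le2L\Delta$, since otherwise $x_0$ has error at most $D$. Set $l=\log(8/\omega)$ and

$$
\beta=\frac\epsilon{100\sqrt K},\quad
\lambda=\beta\Big[1\vee\Big(\frac{2C_1\sigma}\beta\Big)^q\Big],\quad
N=\Big\lceil\frac{32L\Delta}{\epsilon D_0}\Big\rceil,\quad
b=\Big\lceil\frac{\vartheta\epsilon\lambda l}{D_0\beta}\Big\rceil.
$$

---

**Algorithm 2: Robust Descent with Locally Centered Clipping**

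For $k=0,\dots,N-1$:

1. Each honest client computes a center $o_i=\mathtt{Est}(\{i\},x_k,\lceil\log(4nN/\omega)\rceil)$.
2. It sends the average $v_i$ of $o_i+\mathrm{clip}_\lambda(g_i(x_k;z)-o_i)$ over $b$ fresh samples.
3. The server sets $x_{k+1}=x_k-\mathtt{Agg}(v)/(2L)$.

Output $x_0,\dots,x_{N-1}$.

---

### B. Convergence without Burn-In

We use the following consequence of [21, Theorem 3.4]. Suppose a martingale in a Hilbert space starts at zero, has increments bounded by $a$, and has total conditional variance at most $\varsigma^2$. Then, with probability at least $1-2e^{-l}$, its final norm is at most

$$
\varsigma\sqrt{2l}+2al/3.\tag{7}
$$

**Theorem 3 (Convergence Guarantee for Algorithm 2).** Under Assumptions 1–3, Algorithm 2 has $\mathrm{Err}\le\sqrt\kappa H+\epsilon$ with probability at least $1-\omega$. Its number of rounds satisfies

$$
T\le C\frac{L\Delta}{\epsilon D_0}\log\frac{4nN}\omega+C\frac{\vartheta L\Delta}{D_0^2}\Big(\frac{C\sqrt K\sigma}\epsilon\Big)^q\log\frac8\omega.
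$$

*Proof of Theorem 3.* The round count follows by substitution.

*Clipping.* Let $\mu=\nabla\mathcal L_i(x_k)$. By Lemma 1, with probability at least $1-\omega/4$, all honest centers satisfy $\|o_i-\mu\|\le C_1\sigma\le\lambda/2$. We stop the martingales below at the first inaccurate center, which is determined before that step's $b$ samples are drawn.

Let $X$ be a stochastic gradient and $\widetilde X$ its clipped version. The clipping ball contains the ball of radius $\lambda/2$ about $\mu$, so

$$
\|\widetilde X-X\|\le2\lambda^{1-h}\|X-\mu\|^h,\qquad\|\widetilde X-\mu\|\le\|X-\mu\|\wedge2\lambda.
$$

Since $2\sigma^h\lambda^{1-h}\le\beta$, each clipped sample has bias at most $\beta$ and variance at most $\beta\lambda$. It also lies within $2\lambda$ of its mean.

*Concentration.* At step $k$, let $\xi_{k,i}$ be $v_i$ minus its conditional mean, and let $\bar\xi_k$ be the honest average of these vectors. Let $d_{k,i}$ be the conditional mean of $v_i$ minus the honest average of the conditional means. Then

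$$
\frac\kappa m\sum_{i\in\mathcal H}\|d_{k,i}\|^2\le\kappa(H+\beta)^2\le(D-0.99\epsilon)^2.
$$

Put $G_k=\nabla F(x_k)$ and $u=\vartheta\lambda l/b$. The parameters ensure $u\le\beta D_0/\epsilon\le N\beta$. We apply (7) to three martingales, revealing one sample at a time. The bounds in the table use $1/m\le\vartheta$, and all sums over $i$ range over $\mathcal H$.

| Final value | $\varsigma^2$ | $a$ |
|---|---|---|
| Concatenation of all $\bar\xi_k$ and all $\sqrt{\vartheta/m}\,\xi_{k,i}$ | $2N\vartheta\beta\lambda/b$ | $2\sqrt2\,\vartheta\lambda/b$ |
| $M_1=\frac1N\sum_k\langle\mathrm{clip}_D(G_k),\bar\xi_k\rangle$ | $D^2\vartheta\beta\lambda/(Nb)$ | $2D\vartheta\lambda/(Nb)$ |
| $M_2=\frac\kappa{Nm}\sum_{k,i}\langle d_{k,i},\xi_{k,i}\rangle$ | $KD^2\vartheta\beta\lambda/(Nb)$ | $2\sqrt KD\vartheta\lambda/(Nb)$ |

Except with a further probability $3\omega/4$, we obtain $|M_1|\vee|M_2|\le3\sqrt K\beta D=0.03\epsilon D$ and

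$$
\frac1N\sum_k\Big(\|\bar\xi_k\|^2+\frac\kappa m\sum_i\|\xi_{k,i}\|^2\Big)\le16K\beta u\le0.002\epsilon D.
$$

Since $V_{\mathcal H}(v)\le\frac1m\sum_i\|d_{k,i}+\xi_{k,i}\|^2$, the average of $\kappa V_{\mathcal H}(v)$ over the steps is at most

$$
(D-0.99\epsilon)^2+0.062\epsilon D\le(D-\epsilon/2)^2.
$$

Write $\mathtt{Agg}(v)=G_k+r_k+\bar\xi_k$. Robustness gives $\|r_k\|\le\sqrt{\kappa V_{\mathcal H}(v)}+\beta$. Therefore

$$
\frac1N\sum_k\|r_k\|^2\le(D-0.49\epsilon)^2\le D^2-0.49\epsilon D.
$$

*Descent.* Smoothness and $\|\mathtt{Agg}(v)\|^2\le2\|G_k+r_k\|^2+2\|\bar\xi_k\|^2$ give

$$
\|G_k\|^2\le4L\big(F(x_k)-F(x_{k+1})\big)+\|r_k\|^2+\|\bar\xi_k\|^2-2\langle G_k,\bar\xi_k\rangle.
$$

We also have

$$
-2\langle G_k,\bar\xi_k\rangle\le-2\langle\mathrm{clip}_D(G_k),\bar\xi_k\rangle+(\|G_k\|-D)^2+\|\bar\xi_k\|^2.
$$

Substituting and averaging over $k$ yields

$$
2D\,\mathrm{Err}-D^2\le\frac{\epsilon D}8+D^2-0.49\epsilon D+0.004\epsilon D+0.06\epsilon D\le D^2.
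$$

Hence $\mathrm{Err}\le D$. □

**Remark 4 (Comparison with (1)).** Take $\kappa=O(1)$ and $D_0=D$. Apart from the noiseless term and the factor $\log(8/\omega)$, the excess over $\sqrt\kappa H$ is of order at most

$$
\Big(\frac{\kappa L\Delta\sigma^q}T\Big)^{\frac{h-1}{3h-2}}\wedge\ \sigma\Big(\frac{L\Delta}{H^2T}\Big)^{\frac{h-1}h}.
$$

The first bound also holds with $D_0=\epsilon$. With $\kappa=O(\delta)$, it shows that the factor $\sqrt\delta$ discussed in [1, Remark 3] is not inherent to high-probability guarantees.

## VII. Conclusions

We determined, for large $T$, how fast Byzantine-resilient FL can approach its heterogeneity floor under heavy-tailed noise. The excess error is a mean-estimation term for $n-2f$ clients plus the squared fault-free optimization error divided by the floor. The matching upper bound assumes that $H$ is known and needs a burn-in that is polynomial in $n$ for fixed $h$. Before the burn-in, Theorem 3 improves on (1), but we do not claim that it is optimal in $n$. We also do not know whether the rate of Corollary 1 is attainable with a single output model.
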